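\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OT}{\mathsf{OT}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{Dimension-Free Convergence Rates for Regularized Optimal Transport via Oscillatory Integrals}
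\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the gap between entropic and unregularized optimal transport from below by the decay of oscillatory integrals whose phase is the cost. The bound holds for any number of marginals with finite $p$-th moments, any continuous cost with growth of order $p$, and any regularization parameter. Our main application concerns the quadratic cost, with one marginal uniform on the unit cube and the other an arbitrary law with finite second moment. There we determine the gap up to universal constants, in every dimension and for every regularization parameter: it is comparable to an integrated quantization cost of the arbitrary marginal, for a logarithmic distortion. When the oscillatory integrals decay like a power, we also obtain lower bounds for general $f$-divergences, with optimal constants for entropic and $L^\rho$ regularization.
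\end{abstract}

\section{Introduction}

Consider marginals $\mu_1,\dots,\mu_N$ with product $P$, a cost $c$, and the transport problem regularized by an $f$-divergence,
\[
\OT_{f,\eps}:=\inf_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\gamma+\eps D_f(\gamma,P).
\]
We write $\OT_\eps$ when $D_f$ is relative entropy and $\OT$ when $\eps=0$; see Section~\ref{se:prelim} for the setting. Our subject is the size of the gap $\OT_{f,\eps}-\OT$.

Eckstein and Nutz~\cite{EN} bound this gap from above by quantization rates, in great generality. The converse is much less understood. The lower bounds in \cite{CPT,EN,MS,NP} need absolutely continuous marginals and, apart from explicit examples, a nondegeneracy condition on the second derivative of~$c$. Moreover, the entropic upper and lower bounds match only as $\eps\to0$ in a fixed dimension~$d$. They leave a remainder $K\eps$ with $K$ growing in~$d$, and in high dimension this remainder can exceed the gap itself. We ask whether quantization determines the gap for given values of $\eps$ and~$d$.

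Our main result (Theorem~\ref{th:main}) shows that it does when one marginal is uniform on the cube, a standard reference measure for multivariate ranks~\cite{DS}. As a preview, let $c(x,y)=|x-y|^2$, let $\mu_2$ be uniform on $[0,1]^d$, and let $X\sim\mu_1$ be any random vector in $\R^d$ with finite second moment. Then
\begin{equation}\label{eq:introMain}
\frac1C\int_0^\eps R(\delta)\,d\delta\;\le\;\OT_\eps-\OT\;\le\;C\int_0^\eps R(\delta)\,d\delta
\end{equation}
for all $\eps>0$ and $d\ge1$, where $C$ is a universal constant and
\[
R(\delta)=\inf_Z\bigg\{I(X;Z)+\E\sum_{k=1}^d\log\Big(1+\frac{(X_k-Z_k)^2}{\delta^2}\Big)\bigg\}.
\]
Here $I$ is mutual information, so that $R(\delta)$ is the cost of quantizing $\mu_1$ at scale~$\delta$. The optimal plan does not appear in~\eqref{eq:introMain}, and $\mu_1$ may be discrete, fractal or absolutely continuous. The estimate fails if the logarithm is replaced by the squared error or the truncated squared error (Proposition~\ref{pr:log}). The theorem also covers coordinatewise nondegenerate costs. It covers other laws $\mu_2$ on the cube at the price of an additive error, namely $\eps$ times their relative entropy with respect to the uniform law, which may well be of order~$\eps d$.

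The lower bound in~\eqref{eq:introMain} comes from a general inequality (Theorem~\ref{th:osc}) that requires no smoothness and no densities, and holds for any~$N$:
\begin{equation}\label{eq:introOsc}
\OT_\eps-\OT\;\ge\;\frac1\pi\int_\R\frac{\cA(u)}{u^2+\eps^{-2}}\,du .
\end{equation}
The function $\cA(u)$ measures, on a logarithmic scale, the cancellation in integrals $\int e^{\ii uc}\prod_jF_j(x_j)\,dP$. The idea is to make the inverse temperature $1/\eps$ complex. Subtracting Kantorovich potentials from $c$ leaves a nonnegative function, whose Laplace transform is bounded and holomorphic in a half-plane. On the boundary of that half-plane the unknown potentials are factors of modulus one, and are absorbed by the~$F_j$. The Poisson kernel carries the resulting estimate back to the real axis. A variant applies to general divergences (Theorem~\ref{th:f}), and the constants are optimal in the cases examined in Section~\ref{se:sharp}.

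For the upper bound in~\eqref{eq:introMain} we do not construct a competing coupling. Instead, we enclose the second variable of the entropic optimizer in a random box. Given the box and a quantizer of the first variable, the two variables are independent. Up to a distortion term, the box carries at most half of their mutual information, and this bounds the mutual information itself.

In fixed dimension, precise expansions as $\eps\to0$ are known for regular data; see \cite{CT,Pal}, and \cite{CGN,NPPT} for recent extensions to unbounded supports, $L^\rho$ regularization and nondegenerate costs. The closest dimension-free results that we know take one marginal to be Gaussian. Liu~\cite{Liu} bounds the entropic maximal correlation on both sides by a truncated rate-distortion integral, and sharp bounds in terms of a Gaussian channel are given in~\cite{MMSE}. Those bounds concern the optimal value. Estimates of two values up to constant factors do not determine their difference, which is the quantity studied here.

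At the endpoint $\eps=\infty$, the gap is a maximal covariance, and its study belongs to the theory of suprema of stochastic processes. A Gaussian marginal corresponds to Talagrand's majorizing measure theorem~\cite{Tal}. The cube corresponds to the Bernoulli theorem of Bednorz and Lata{\l}a~\cite{BL}, for which Liu and Zadik~\cite{LZ} give a rate-distortion form. At that endpoint of~\eqref{eq:introMain} we claim only a new proof. Indeed, \eqref{eq:introOsc} yields a lower bound of majorizing measure type for any centered process with finite index set (Appendix~\ref{se:app}).

Several ingredients come from other areas. In \cite{CCW,CLTT}, the insensitivity of oscillatory estimates to separable perturbations of the phase is used to bound sublevel sets. For phases of arbitrary sign that argument cannot give an exponent above one; here nonnegativity removes the restriction. Our frequency-dependent weights are built as in complex interpolation~\cite{CCRSW}. The random box is an auxiliary variable in the style of Edwards and Sokal~\cite{ES}. The idea of hiding it in a random background is taken from~\cite{LWZ}, and its entropy is tensorized as for strong data processing inequalities~\cite{AG}.

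Section~\ref{se:prelim} fixes the setting and prepares the tools. Section~\ref{se:main} states and proves the rates. Section~\ref{se:sharp} examines their sharpness, and Appendix~\ref{se:app} records the consequence for suprema.

\section{Preliminaries}\label{se:prelim}

\subsection{Setting and Notation}

Fix $p\in[1,\infty)$ and $N\ge2$. For $j=1,\dots,N$, let $\mu_j$ be a probability with finite $p$-th moment on a Polish metric space $(\cX_j,d_j)$. Let $P=\mu_1\otimes\dots\otimes\mu_N$ and let $\Pi$ be the set of couplings. The cost $c$ is always continuous with growth of order $p$, that is, $|c(x)|\le C(1+\sum_jd_j(x_j,\bar x_j)^p)$ for some $C$ and $\bar x$. For the quadratic cost we take $p=2$.

Let $f:[0,\infty)\to\R$ be continuous and convex with $f(1)=0$ and $f(x)/x\to\infty$ as $x\to\infty$. Set $D_f(\gamma,P)=\int f(d\gamma/dP)\,dP$ if $\gamma\ll P$, and $D_f(\gamma,P)=\infty$ otherwise. The choice $f(x)=x\log x$ gives the relative entropy $H(\gamma|P)$. We write $\mathsf H$ for the Shannon entropy of a discrete variable and $\lambda_d$ for the uniform law on $[0,1]^d$. Finally, $\OT_\infty:=\int c\,dP$ and $\infty\cdot0:=0$.

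A \emph{reduced cost} is a nonnegative function $\hat c(x)=c(x)-\sum_jh_j(x_j)$ with real-valued $h_j\in L^1(\mu_j)$. Kantorovich duality~\cite{Kel} states that
\begin{equation}\label{eq:dual}
\int c\,d\gamma-\OT=\inf_{\hat c}\int\hat c\,d\gamma,\qquad\gamma\in\Pi .
\end{equation}
We also use the Donsker--Varadhan inequality for probabilities $Q,Q'$,
\begin{equation}\label{eq:DV}
\int V\,dQ\le H(Q|Q')+\log\int e^V\,dQ',\qquad V\in L^1(Q).
\end{equation}

\begin{lemma}\label{le:info}
Let $N=2$. For $0<\eps<\infty$, the problem $\OT_\eps$ has a unique optimizer $\gamma_\eps$, and $d\gamma_\eps/dP=F(x)G(y)e^{-c(x,y)/\eps}$ for measurable $F,G>0$. Moreover,
\[
\OT_\eps-\OT=\int_0^\eps H(\gamma_\delta|P)\,d\delta,\qquad\eps\in(0,\infty].
\]
\end{lemma}

\begin{proof}
The first claim is \cite[Theorem~4.2]{Nutz}. The map $\eps\mapsto\OT_\eps$ is an infimum of affine functions. It is therefore concave, with supergradient $H(\gamma_\eps|P)$, and it tends to $\OT$ as $\eps\to0$ by \cite[Proposition~3.1]{EN}. This gives the formula for finite~$\eps$. Since $\eps H(\gamma_\eps|P)\le\OT_\infty-\OT$, we have $\gamma_\eps\to P$ in total variation as $\eps\to\infty$. The growth condition makes $c$ uniformly integrable over $\Pi$, so $\OT_\eps\to\OT_\infty$.
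\end{proof}

\subsection{Quantization}

Let $\cX_1=\R^d$ and $X\sim\mu_1$. We allow randomized quantizers and measure their size by mutual information.

\begin{definition}\label{de:R}
For a continuous distortion $\ell:\R^d\to[0,\infty)$ and $\delta>0$, let
\begin{align*}
R_\ell(\delta)&:=\inf_Z\Big\{I(X;Z)+\E\,\ell\Big(\frac{X-Z}\delta\Big)\Big\},\\
S_\ell(\delta)&:=-\int\log\Big(\int e^{-\ell((x-z)/\delta)}\,\mu_1(dz)\Big)\,\mu_1(dx),
\end{align*}
where $Z$ ranges over $\R^d$-valued variables jointly distributed with $X$. We write $R,S$ for $\ell(x)=\sum_k\log(1+x_k^2)$, and $R_2,S_2$ for $\ell(x)=|x|^2$.
\end{definition}

These four functions are nonincreasing. The explicit quantity dominates the variational one:
\begin{equation}\label{eq:RS}
0\le R_\ell(\delta)\le S_\ell(\delta).
\end{equation}
Indeed, given $X=x$, draw $Z$ with law proportional to $e^{-\ell((x-z)/\delta)}\mu_1(dz)$ and use $I(X;Z)\le\E H(\Law(Z|X)|\mu_1)$.

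\begin{remark}[Deterministic quantizers]\label{rk:det}
Restricting $Z$ to functions of $X$ with countable range replaces $I(X;Z)$ by $\mathsf H(Z)$. By the strong functional representation lemma \cite[Theorem~1]{LE}, the resulting infimum lies between $R(\delta)$ and $3R(\delta)+3$.

For the grid quantizer $M=\lfloor X/\delta\rfloor$ we have $|R(\delta)-\mathsf H(M)|\le3d$. One inequality follows from $Z=\delta M$. For the other, use $\mathsf H(M)\le I(X;Z)+\mathsf H(M|Z)$. As $\sum_{n\in\mathbb Z}(1+(n-z)^2)^{-1}\le1+\pi$ and $1+(a+1)^2\le3(1+a^2)$, Gibbs' inequality gives
\[
\mathsf H(M|Z)\le\E\sum_k\log\big(1+(X_k-Z_k)^2/\delta^2\big)+d\log(3+3\pi).
\]
Thus $R$ refines the familiar grid entropy in the regime where an error of order $d$ is not affordable.
\end{remark}

\subsection{Oscillatory Integrals}

A \emph{weight} is a vector $w=(w_1,\dots,w_N)$ of measurable functions $w_j:\cX_j\to(0,\infty)$ such that $w_j$ and $\log w_j$ are $\mu_j$-integrable. The constant weight is denoted by $\1$.

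\begin{definition}\label{de:A}
For $u\in\R$, let
\begin{align*}
\Lambda(u,w)&:=\sup_{|F_j|\le w_j}\Big|\int e^{\ii uc(x)}\prod_{j=1}^NF_j(x_j)\,P(dx)\Big|,\\
\cA(u)&:=\sup_w\Big\{\sum_{j=1}^N\int\log w_j\,d\mu_j-\log\Lambda(u,w)\Big\},
\end{align*}
where the $F_j$ are measurable and complex-valued, and $w$ ranges over weights.
\end{definition}

Both functions are even in $u$, and $\cA\ge-\log\Lambda(\cdot,\1)\ge0$. The map $\Lambda(\cdot,w)$ is continuous, because
\[
|\Lambda(u,w)-\Lambda(u',w)|\le\int|e^{\ii(u-u')c}-1|\prod_jw_j\,dP .
\]
Most importantly, $\Lambda$ does not change when $c$ is replaced by a reduced cost.

Let $\C_+=\{z:\re z>0\}$. For $z=s+\ii v\in\C_+$, define the probability
\[
\omega_z(du)=\frac{s\,du}{\pi(s^2+(u-v)^2)} .
\]
We need three classical facts; see \cite[Chapters~I--III]{Gar} and \cite[Theorem~19.2]{Rud}. Boundary values at $\ii u$ are limits along $s+\ii u$ as $s\downarrow0$.
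\begin{itemize}
\item[(H1)] A bounded holomorphic function $T$ on $\C_+$ has boundary values a.e., and $\log|T(z)|\le\int\log|T(\ii u)|\,\omega_z(du)$.
\item[(H2)] For a Borel set $J\subset\R$, there is a holomorphic $\Theta$ on $\C_+$ with $\re\Theta(z)=\omega_z(J)$, unique up to an imaginary constant. It has finite boundary values a.e., with real part $\1_J$.
\item[(H3)] Up to normalization, the Laplace transform is an isometry of $L^2(\R_+)$ onto the Hardy space $H^2(\C_+)$.
\end{itemize}

\subsection{Random Intervals}

The next lemma provides the sides of the random box. Let $\mathcal I$ consist of the intervals $[0,1]$, $[0,s]$ and $[s,1]$, where $0<s<1$. Writing $|J|$ for the length of $J\in\mathcal I$, define two measures on $\mathcal I$ by
\[
\sigma=\frac34\delta_{[0,1]}+\frac14\int_0^1\big(\delta_{[0,s]}+\delta_{[s,1]}\big)\,ds,\qquad\bar\sigma(dJ)=|J|\,\sigma(dJ).
\]
Then $K_0(y,dJ)=\1_J(y)\sigma(dJ)$ is a Markov kernel from $[0,1]$ to $\mathcal I$. The image of a law $Q$ under a kernel $K$ is written $QK$; for instance, $\lambda_1K_0=\bar\sigma$.

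\begin{lemma}[Random intervals]\label{le:interval}
Let $h\in C^1([0,1])$ be monotone with $|h'|\le L$. There is a function $a_h>0$ on $\mathcal I$ such that
\begin{equation}\label{eq:Kh}
K_h(y,dJ):=e^{-h(y)}a_h(J)\1_J(y)\,\sigma(dJ)
\end{equation}
is a Markov kernel and, for every probability $Q$ on $[0,1]$,
\[
H(QK_h|\bar\sigma)\le\tfrac12H(Q|\lambda_1)+40\log(1+L^2).
\]
\end{lemma}

\begin{proof}
By the reflection $y\mapsto1-y$, we may assume that $h$ is nondecreasing. Set $a_h([s,1])=e^{h(0)}+4h'(s)e^{h(s)}$ for $0<s<1$, and $a_h=e^{h(0)}$ on the other intervals. Then
\[
\int a_h(J)\1_J(y)\,\sigma(dJ)=e^{h(0)}+\int_0^yh'(s)e^{h(s)}\,ds=e^{h(y)},
\]
so $K_h$ is a Markov kernel. As $h(0)\le h(s)\le h(y)\le h(0)+L$ for $s\le y$,
\begin{equation}\label{eq:ratio}
e^{-L}K_0(y,\cdot)\le K_h(y,\cdot)\le(1+4L)K_0(y,\cdot).
\end{equation}

\noindent\emph{Case $L\le1/4$.} By~\eqref{eq:ratio}, $QK_h=(1+v)\,QK_0$ for a function $v$ with $|v|\le4L\le1$. Let $\phi(x)=x\log x-x+1$, so that $0\le\phi(x)\le(x-1)^2$. The identity
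\[
\phi(x(1+v))+\phi(x(1-v))=2\phi(x)+x\,[\phi(1+v)+\phi(1-v)]
\]
shows that $\phi(x(1+v))\le2\phi(x)+2xv^2$. Insert $x=d(QK_0)/d\bar\sigma$ and integrate against $\bar\sigma$ to get
\[
H(QK_h|\bar\sigma)\le2H(QK_0|\bar\sigma)+32L^2 .
\]
We have $K_0=\frac34\delta_{[0,1]}+\frac14K'$ for a Markov kernel $K'$. Joint convexity and data processing therefore give $H(QK_0|\lambda_1K_0)\le\frac14H(Q|\lambda_1)$. It remains to note that $32L^2\le40\log(1+L^2)$ for $L\le1/4$.

\smallskip
\noindent\emph{Case $L\ge1/4$.} By~\eqref{eq:ratio}, the $\bar\sigma$-density of $K_h(y,\cdot)$ is at most $(1+4L)/|J|$, and $K_h(y,\{|J|<e^{-r}\})\le(1+4L)e^{-r}$ for $r\ge0$. Hence
\begin{align*}
H(K_h(y,\cdot)|\bar\sigma)&\le\log(1+4L)+\int_0^\infty\min\{1,(1+4L)e^{-r}\}\,dr\\
&=1+2\log(1+4L).
\end{align*}
By convexity, the same bound holds for $QK_h$. It is at most $40\log(1+L^2)$, as one sees by comparing the values at $L=1/4$ and then the derivatives.
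\end{proof}

\section{Main Results}\label{se:main}

\subsection{Lower Bound for General Costs}

We begin with~\eqref{eq:introOsc}, which needs only the standing assumptions.

\begin{theorem}\label{th:osc}
Let the marginals have finite $p$-th moments and let $c$ be continuous with growth of order $p$. For all $\eps\in(0,\infty]$,
\[
\OT_\eps-\OT\ge\frac1\pi\int_\R\frac{\cA(u)}{u^2+\eps^{-2}}\,du .
\]
\end{theorem}

\begin{proof}
As $\OT_\eps\le\OT_\infty$, monotone convergence reduces the claim to $\eps<\infty$. Set $t=1/\eps$. Fix a reduced cost $\hat c$ and a coupling $\gamma$ with $H(\gamma|P)<\infty$.

\smallskip
\noindent\emph{Step 1.} The function $\cA$ is a supremum of continuous functions $\R\to(-\infty,\infty]$. By the Lindel\"of property, countably many of them suffice. That is, there are weights $w^1=\1,w^2,\dots$ such that $\cA=\sup_n\cA_n$, where
\[
\cA_n(u)=\sum_j\int\log w_j^n\,d\mu_j-\log\Lambda(u,w^n).
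\]
Fix $m$ and partition $\R$ into Borel sets $J_1,\dots,J_m$ such that $\cA_n=\max_{k\le m}\cA_k$ on $J_n$. Let $\Theta_n$ correspond to $J_n$ as in (H2), normalized so that $\Theta_n(t)$ is real. For $z\in\C_+$, define
\[
F_j^z=\exp\Big(\sum_{n\le m}\Theta_n(z)\log w_j^n\Big),\qquad T(z)=\int e^{-z\hat c(x)}\prod_jF_j^z(x_j)\,P(dx).
\]

\noindent\emph{Step 2.} The numbers $\re\Theta_n(z)$ are nonnegative and sum to one, so $|F_j^z|\le\max_{n\le m}w_j^n\in L^1(\mu_j)$. Moreover, $|e^{-z\hat c}|\le1$ because $\hat c\ge0$. The integrand of $T$ thus has a $P$-integrable majorant independent of $z$, and $T$ is bounded and holomorphic.

For a.e.\ $u\in J_n$, (H2) shows that $F_j^{s+\ii u}$ converges pointwise, as $s\downarrow0$, to a function of modulus $w_j^n$. Dominated convergence and the invariance of $\Lambda$ under $c\mapsto\hat c$ give $|T(\ii u)|\le\Lambda(u,w^n)$. By (H1),
\begin{equation}\label{eq:Tupper}
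\log T(t)\le\sum_{n\le m}\int_{J_n}\log\Lambda(u,w^n)\,\omega_t(du).
\end{equation}

\noindent\emph{Step 3.} At $z=t$ the integrand is positive and $\log F_j^t=\sum_n\omega_t(J_n)\log w_j^n$. As $\gamma$ has marginals $\mu_j$, inequality~\eqref{eq:DV} yields
\[
\log T(t)\ge-t\int\hat c\,d\gamma-H(\gamma|P)+\sum_{n\le m}\omega_t(J_n)\sum_j\int\log w_j^n\,d\mu_j .
\]
Together with~\eqref{eq:Tupper}, this gives
\[
t\int\hat c\,d\gamma+H(\gamma|P)\ge\int\max_{n\le m}\cA_n\,d\omega_t .
\]
Let $m\to\infty$ by monotone convergence, using $\cA_1\ge0$. Then multiply by $\eps$ and note that $\eps\,\omega_t(du)=\pi^{-1}(u^2+\eps^{-2})^{-1}du$. Taking the infimum over $\hat c$ as in~\eqref{eq:dual}, and then over $\gamma$, completes the proof.
\end{proof}

For two marginals, there is a good explicit choice of weights.

\begin{corollary}\label{co:two}
Let $N=2$ and let $\lambda$ be a probability on $\cX_2$ with $H(\mu_2|\lambda)<\infty$, for instance $\lambda=\mu_2$. Set
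\[
k_u(x,x')=\Big|\int e^{\ii u[c(x,y)-c(x',y)]}\,\lambda(dy)\Big|,\qquad m_u(x)=\int k_u(x,x')\,\mu_1(dx').
\]
For all $\eps\in(0,\infty]$,
\begin{equation}\label{eq:two}
\OT_\eps-\OT\ge\frac1\pi\int_0^\infty\frac{-\int\log m_u\,d\mu_1}{u^2+\eps^{-2}}\,du-\frac\eps2H(\mu_2|\lambda).
\end{equation}
In particular, suppose that $\cX_1=\R^d$ and $k_u(x,x')\le e^{-\theta\ell(u(x-x'))}$ for all $u>0$, for some distortion $\ell$ and $\theta\in(0,1]$. Then
\begin{equation}\label{eq:twoS}
\OT_\eps-\OT\ge\frac\theta{2\pi}\int_0^\eps S_\ell(\delta)\,d\delta-\frac\eps2H(\mu_2|\lambda).
\end{equation}
\end{corollary}

\begin{proof}
Let $g=d\mu_2/d\lambda$. Take $w_1=\min\{n,m_u^{-1/2}\}\in[1,n]$ and $w_2=g^{-1/2}$, with $w_2=1$ on the $\mu_2$-null set $\{g=0\}$. This is a weight. Given $|F_j|\le w_j$, put $\Psi(y)=\int e^{\ii uc(x,y)}F_1(x)\,\mu_1(dx)$. As $\int|F_2g|^2d\lambda\le1$ and $k_u$ is symmetric,
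\begin{align*}
\Big|\int\Psi F_2\,d\mu_2\Big|^2\le\int|\Psi|^2\,d\lambda
&\le\iint w_1(x)w_1(x')k_u(x,x')\,\mu_1(dx)\mu_1(dx')\\
&\le\int w_1^2\,m_u\,d\mu_1\le1 .
\end{align*}
Thus $\Lambda(u,w)\le1$. Letting $n\to\infty$ shows that
\[
2\cA(u)\ge-\int\log m_u\,d\mu_1-H(\mu_2|\lambda),
\]
and Theorem~\ref{th:osc} gives~\eqref{eq:two}.

Under the additional hypothesis, concavity of $r\mapsto r^\theta$ gives $-\int\log m_u\,d\mu_1\ge\theta S_\ell(1/u)$. Restrict the integral in~\eqref{eq:two} to $u\ge1/\eps$, where $u^2+\eps^{-2}\le2u^2$, and substitute $\delta=1/u$.
\end{proof}

For the quadratic cost and $\lambda=\mu_2$, the kernel $k_u(x,x')$ is the modulus of the characteristic function of $\mu_2$ at $2u(x-x')$. Hence \eqref{eq:two} is an explicit bound for any two marginals with finite second moments, both of which may be singular.

\subsection{Dimension-Free Rate}

We now take $\cX_1=\R^d$ and $\cX_2=[0,1]^d$. The cost is $c(x,y)=\sum_{k=1}^dc_k(x_k,y_k)$, where the $c_k\in C^3(\R\times[0,1])$ satisfy, for some $\kappa\ge1$,
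\begin{equation}\label{eq:twist}
\kappa^{-1}\le|\partial_{xy}c_k|\le\kappa,\qquad|\partial_{xyy}c_k|\le\kappa .
\end{equation}
The quadratic cost qualifies with $\kappa=2$. Recall $R\le S$ from~\eqref{eq:RS}.

\begin{theorem}\label{th:main}
Let $c=\sum_kc_k$ satisfy~\eqref{eq:twist} and have growth of order $p$. Let $\mu_1$ be any probability on $\R^d$ with finite $p$-th moment, and let $H_2:=H(\mu_2|\lambda_d)<\infty$. There is $\theta>0$, depending only on $\kappa$, such that for all $\eps\in(0,\infty]$,
\[
\frac\theta{2\pi}\int_0^\eps S(\delta)\,d\delta-\frac\eps2H_2\;\le\;\OT_\eps-\OT\;\le\;80\kappa^2\int_0^\eps R(\delta)\,d\delta+\eps H_2 .
\]
In particular, if $\mu_2=\lambda_d$, then $\OT_\eps-\OT$, $\int_0^\eps R$ and $\int_0^\eps S$ agree up to factors depending only on $\kappa$.
\end{theorem}

By Lemma~\ref{le:info}, the upper bound follows from an estimate at each single scale.

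\begin{proposition}\label{pr:scale}
In the setting of Theorem~\ref{th:main}, for $0<\eps<\infty$,
\[
H(\gamma_\eps|P)\le80\kappa^2R(\eps)+H_2 .
\]
\end{proposition}

\begin{proof}
Let $(X,Y)\sim\gamma_\eps$, so that $I(X;Y)=H(\gamma_\eps|P)<\infty$. Take any $Z$ as in Definition~\ref{de:R}, realized conditionally independent of $Y$ given $X$.

\smallskip
\noindent\emph{Step 1.} Given $(X,Z)=(x,z)$, define
\[
h_k(s)=\frac{c_k(z_k,s)-c_k(x_k,s)}\eps,\qquad s\in[0,1].
\]
By~\eqref{eq:twist}, $\partial_{xy}c_k$ has a constant sign. Thus $h_k$ is monotone, and $|h_k'|\le L_k:=\kappa|x_k-z_k|/\eps$. Given $(X,Z,Y)$, draw independent intervals $W_k\sim K_{h_k}(Y_k,\cdot)$ and set $W=(W_1,\dots,W_d)$. The formula for $a_h$ shows that these kernels are measurable in $(x,z)$.

We have $e^{-c(x,y)/\eps}=e^{-c(z,y)/\eps}\prod_ke^{h_k(y_k)}$, and the last product cancels the factors $e^{-h_k(y_k)}$ in~\eqref{eq:Kh}. By Lemma~\ref{le:info}, the density of $(X,Z,Y,W)$ at $(x,z,y,J)$ with respect to $\Law(X,Z)\otimes\mu_2\otimes\sigma^{\otimes d}$ is therefore
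\[
\Big[F(x)\prod_ka_{h_k}(J_k)\Big]\cdot\Big[G(y)e^{-c(z,y)/\eps}\prod_k\1_{J_k}(y_k)\Big].
\]
The first bracket does not involve $y$ and the second does not involve $x$. Hence $X$ and $Y$ are conditionally independent given $(Z,W)$, which implies $I(X;Y|Z)\le I(X;W|Z)$. Data processing gives $I(Z;Y)\le I(X;Z)$. We conclude that
\begin{align}
I(X;Y)&=I(Z;Y)+I(X;Y|Z)\nonumber\\
&\le I(X;Z)+\E H\big(\Law(W|X,Z)\,\big|\,\bar\sigma^{\otimes d}\big).\label{eq:decouple}
\end{align}

\noindent\emph{Step 2.} In this step, all laws and expectations are conditional on $(X,Z)=(x,z)$. Write $Y_{<k}=(Y_1,\dots,Y_{k-1})$ and similarly for $W$. By construction,
\[
\Law(W_k|W_{<k},Y_{<k})=\Law(Y_k|Y_{<k})K_{h_k}.
\]
The chain rule, convexity, Lemma~\ref{le:interval} and the chain rule again give
\begin{align*}
H(\Law(W)|\bar\sigma^{\otimes d})&=\sum_k\E H\big(\Law(W_k|W_{<k})\,\big|\,\bar\sigma\big)\\
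&\le\sum_k\E H\big(\Law(Y_k|Y_{<k})K_{h_k}\,\big|\,\bar\sigma\big)\\
&\le\frac12H(\Law(Y)|\lambda_d)+40\sum_k\log(1+L_k^2).
\end{align*}

\noindent\emph{Step 3.} We average over $(X,Z)$. Note that $\E H(\Law(Y|X,Z)|\lambda_d)=I(X;Y)+H_2$ and $\log(1+\kappa^2a^2)\le\kappa^2\log(1+a^2)$. Then \eqref{eq:decouple} becomes
\[
I(X;Y)\le I(X;Z)+\frac{I(X;Y)+H_2}2+40\kappa^2\,\E\sum_k\log\Big(1+\frac{(X_k-Z_k)^2}{\eps^2}\Big).
\]
Subtract $I(X;Y)/2$, multiply by two, and take the infimum over $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Only the lower bound remains. We apply~\eqref{eq:twoS} with $\lambda=\lambda_d$. The kernel $k_u(x,x')$ is a product over the coordinates of factors
\[
b=\Big|\int_0^1e^{\ii\Phi(s)}\,ds\Big|,\qquad\Phi(s)=u\,[c_k(x_k,s)-c_k(x_k',s)].
\]
With $\xi=u|x_k-x_k'|$, it suffices to show that $b\le(1+\xi^2)^{-\theta}$. By~\eqref{eq:twist}, we have $\xi/\kappa\le|\Phi'|\le\kappa\xi$ and $|\Phi''|\le\kappa\xi$. Set $\xi_0=18\kappa^6$.

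If $\xi\ge\xi_0$, integration by parts gives $b\le(2\kappa+\kappa^3)/\xi$, so that
\[
b^2\le\frac{9\kappa^6}{\xi^2}\le\frac1{2\xi}\le(1+\xi^2)^{-1/2}.
\]
If $\xi\le\xi_0$, we write
\[
1-b^2=\int_0^1\!\!\int_0^1\big[1-\cos(\Phi(s)-\Phi(s'))\big]\,ds\,ds' .
\]
For $|s-s'|\le1/(\kappa\xi_0)$ we have $\xi|s-s'|/\kappa\le|\Phi(s)-\Phi(s')|\le1$. As $1-\cos r\ge r^2/3$ on $[-1,1]$, it follows that $1-b^2\ge a\xi^2$ for some $a>0$ depending only on~$\kappa$. Thus $b^2\le e^{-a\xi^2}\le(1+\xi^2)^{-a}$. We may take $\theta=\min\{1/4,a/2\}$.
\end{proof}

\begin{remark}[Linear images]
For the quadratic cost, the result extends to $\mu_2=B_\#\lambda_n$ for any matrix $B\in\R^{d\times n}$. The constants are the same, with $R$ and $S$ computed for $B^\top X$. To see this, note first that separable terms do not affect the gap. Second, if a cost depends on its arguments only through given maps, then $\OT$ and $\OT_\eps$ are unchanged when the marginals are pushed forward by these maps.This follows from data processing in one direction, and from lifting a coupling through conditional laws in the other. Apply it to $x\cdot By=(B^\top x)\cdot y$.
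\end{remark}

The oscillatory bound is also tight for a class of unbounded marginals without product structure, for which the appropriate distortion is quadratic. The class contains $\nu*\mathcal N(0,I_d)$ for every centered sub-Gaussian~$\nu$.

\begin{proposition}\label{pr:subG}
Let $c(x,y)=|x-y|^2$ on $\R^d\times\R^d$ and let $\mu_1$ have finite second moment. Suppose that for some $K\ge1$ and all $v\in\R^d$,
\[
\Big|\int e^{\ii v\cdot y}\mu_2(dy)\Big|\le e^{-|v|^2/2},\qquad\int e^{v\cdot y}\mu_2(dy)\le e^{K|v|^2/2}.
\]
Then for all $\eps\in(0,\infty]$,
\[
\frac1{2\pi}\int_0^\eps R_2(\delta)\,d\delta\le\OT_\eps-\OT\le16K\int_0^\eps R_2(\delta)\,d\delta .
\]
\end{proposition}

\begin{proof}
The lower bound follows from~\eqref{eq:twoS}, with $\lambda=\mu_2$ and $\theta=1$, and from~\eqref{eq:RS}.

For the upper bound, let $\eps<\infty$ and take $(X,Y,Z)$ as in the proof of Proposition~\ref{pr:scale}. In the spirit of the double shadow of~\cite{EN}, draw $X'$ from $\Law(X|Z)$, independently of $(X,Y)$ given $Z$. Then $(X',Y)$ is a coupling with $I(X';Y)\le I(X;Z)$, and $\E|X-X'|^2\le2\E|X-Z|^2$. Use the optimality of $\gamma_\eps$, and then \eqref{eq:DV} conditionally on $(X,X')$, to obtain
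\begin{align*}
I(X;Y)&\le I(X;Z)+\tfrac12\E\big[\tfrac4\eps(X-X')\cdot Y\big]\\
&\le I(X;Z)+\tfrac12I(X;Y)+8K\eps^{-2}\,\E|X-Z|^2 .
\end{align*}
Thus $H(\gamma_\eps|P)\le16KR_2(\eps)$, and Lemma~\ref{le:info} applies.
\end{proof}

\subsection{Lower Bound for General Divergences}

We return to $N$ marginals and a general cost. Given $f$, define
\[
\psi(y):=f(0)+\sup_{x\ge0}\,[xy-f(x)],\qquad y\in\R .
\]
This function is finite, convex and nondecreasing, with $\psi(-\infty)=0$.

\begin{theorem}\label{th:f}
Suppose that $\Lambda(u,\1)\le M|u|^{-\beta}$ for all $u\ne0$, where $M,\beta>0$. Let $\tau(dr)=M\Gamma(\beta)^{-1}r^{\beta-1}dr$ on $(0,\infty)$. For all $\eps\in(0,\infty)$,
\[
\OT_{f,\eps}-\OT\ge\eps f(0)+\sup_{a\in\R}\Big\{a-\eps\int\psi\Big(\frac{a-r}\eps\Big)\,\tau(dr)\Big\}.
\]
\end{theorem}

Before the proof, we evaluate the supremum in the two standard cases.

\begin{example}[Explicit bounds]\label{ex:explicit}
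For relative entropy, $\psi(y)=e^{y-1}$ and
\begin{equation}\label{eq:exEnt}
\OT_\eps-\OT\ge\beta\eps\log(1/\eps)-\eps\log M .
\end{equation}
For $L^\rho$ regularization, $f(x)=(x^\rho-1)/\rho$ with $\rho>1$. Setting $q=\rho/(\rho-1)$, we have $\psi(y)=y_+^q/q$ and
\begin{equation}\label{eq:exPow}
\OT_{f,\eps}-\OT\ge\frac{q+\beta-1}{q+\beta}\Big(\frac{\Gamma(q+\beta)}{M\,\Gamma(q)}\Big)^{\frac1{q+\beta-1}}\eps^{\frac1{(\rho-1)\beta+1}}-\frac\eps\rho .
\end{equation}
Consider the quadratic cost on $\R^d$ and marginals with Lebesgue densities $g_1,g_2\in L^2$. Plancherel's theorem verifies the hypothesis with
\begin{equation}\label{eq:planch}
\beta=d/2,\qquad M=\pi^{d/2}\|g_1\|_{L^2}\|g_2\|_{L^2}.
\end{equation}
Decay estimates for degenerate phases, such as those of~\cite{PS}, can be inserted in the same way.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:f}]
Fix a reduced cost $\hat c$. We first show that
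\begin{equation}\label{eq:ramp}
\Phi(b):=\int(b-\hat c)_+\,dP\le\int(b-r)_+\,\tau(dr),\qquad b\in\R .
\end{equation}
Both sides vanish for $b\le0$. The function $T(z)=\int e^{-z\hat c}dP$ is bounded and holomorphic on $\C_+$, and $|T(\ii u)|\le M|u|^{-\beta}$. Since $\int\log|u|\,\omega_z(du)=\log|z|$, (H1) shows that $U(z):=z^\beta T(z)/M$ satisfies $|U|\le1$ on $\C_+$.

Let $b>0$. The Laplace transform of $\1_{[0,b]}$ is $(1-e^{-bz})/z$. By (H3), its product with $U$ is the Laplace transform of some $v_b\in L^2(\R_+)$ with $\|v_b\|_{L^2}\le\sqrt b$. Extend $v_b$ by zero and set $v=\sum_{n\ge0}v_b(\cdot-nb)$. The Laplace transform of $v$ converges absolutely on $\C_+$ and equals $U(z)/z$, so $v$ does not depend on~$b$. As $v=v_b$ on $[0,b)$, the Cauchy--Schwarz inequality shows that
\[
V(b):=\int_0^bv(s)\,ds\qquad\text{satisfies}\qquad|V(b)|\le b .
\]
The Laplace transform of $V$ is $U(z)/z^2$, that of $\tau$ is $Mz^{-\beta}$, and that of $\Phi$ is $T(z)/z^2$. Hence the continuous functions $\Phi$ and $V*\tau$ coincide, which proves~\eqref{eq:ramp}.

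We can write $\psi(y)=\int(y-s)_+\,\psi''(ds)$ with a nonnegative measure $\psi''$. Thus \eqref{eq:ramp} implies
\[
\int\psi\Big(\frac{a-\hat c}\eps\Big)\,dP\le\int\psi\Big(\frac{a-r}\eps\Big)\,\tau(dr).
\]
On the other hand, as in \cite[Lemma~4.1]{EN}, Young's inequality gives for every $\gamma\in\Pi$ that
\[
\int\hat c\,d\gamma+\eps D_f(\gamma,P)\ge a+\eps f(0)-\eps\int\psi\Big(\frac{a-\hat c}\eps\Big)\,dP .
\]
Combine the last two displays and apply~\eqref{eq:dual}.
\end{proof}

\section{Sharpness}\label{se:sharp}

Throughout this section, $N=2$ and the cost is quadratic. We first check that the passage through complex temperature does not lose a constant. The expansions involved are of a known type (see \cite{CGN,Pal}); we include a short verification.

\begin{proposition}[Sharpness of Theorems~\ref{th:osc} and~\ref{th:f}]
Let $\mu_1=\mu_2=\lambda_d$ and take $M,\beta$ from~\eqref{eq:planch}. As $\eps\to0$, \eqref{eq:exEnt} is an equality up to $o(\eps)$, and \eqref{eq:exPow} is an equality up to a factor $1+o(1)$. The constant $1/\pi$ in Theorem~\ref{th:osc} cannot be increased.
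\end{proposition}

\begin{proof}
Let $X\sim\lambda_d$ and let $\zeta$ be independent of $X$, with a radial density~$g$. Fold $X+\zeta$ back into the cube by setting $Y_k=\operatorname{dist}(X_k+\zeta_k,2\mathbb Z)$. By symmetry, $Y\sim\lambda_d$, and clearly $|X-Y|\le|\zeta|$. Let $\gamma=\Law(X,Y)$.

In the entropic case, take $\zeta\sim\mathcal N(0,\frac\eps2I_d)$. The folding map is an isometry on each cell of the unit grid, so
\[
H(\gamma|P)\le-\tfrac d2\log(\pi e\eps)+\mathsf H(\lfloor X+\zeta\rfloor).
\]
The last term tends to zero and $\E|\zeta|^2=d\eps/2$. Thus $\OT_\eps\le\frac d2\eps\log\frac1{\pi\eps}+o(\eps)$, which matches~\eqref{eq:exEnt}. Theorem~\ref{th:osc} gives the same lower bound, because $\cA(u)\ge\frac d2\log(|u|/\pi)$. Its constant is therefore optimal.

In the $L^\rho$ case, note that $\tau$ is the image of Lebesgue measure under $z\mapsto|z|^2$. Let $a$ be the maximizer in Theorem~\ref{th:f}; it tends to zero with $\eps$. Its first-order condition states that $g(z)=((a-|z|^2)_+/\eps)^{q-1}$ is a probability density. By the equality case of Young's inequality, $\int(|z|^2g+\eps g^\rho/\rho)\,dz$ is the leading term in~\eqref{eq:exPow}. Folding occurs only if $X$ is within $\sqrt a$ of the boundary, and for $a<1/4$ it superposes at most $2^d$ values of~$g$. Hence $\int(d\gamma/dP)^\rho\,dP\le(1+O(\sqrt a))\int g^\rho\,dz$, and the claim follows.
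\end{proof}

The next example explains the logarithm in the distortion.

\begin{proposition}[The distortion in Theorem~\ref{th:main}]\label{pr:log}
Let $\mu_2=\lambda_d$ and let $\mu_1$ be uniform on the standard basis of $\R^d$. Up to universal constants,
\[
\OT_\eps-\OT\asymp\eps\log\min\{d,1/\eps\},\qquad d\ge2,\quad0<\eps\le1/2 .
\]
Moreover, \eqref{eq:introMain} cannot hold with a universal constant if $R$ is replaced by $R_2$, or by $R_\ell$ with $\ell(x)=\sum_k\min\{x_k^2,1\}$.
\end{proposition}

\begin{proof}
Two distinct basis vectors differ in exactly two coordinates, so
\[
S(\delta)=-\log\Big(\frac1d+\frac{d-1}d\,(1+\delta^{-2})^{-2}\Big).
\]
Let $r(\delta)=\min\{\log d,\,2\log(1+\delta^{-2})\}$. For $\delta\le1$ we have
\[
\max\{\log(8/5),\,r(\delta)-\log2\}\le S(\delta)\le r(\delta),
\]
and hence $S\asymp r$. Integration and Theorem~\ref{th:main} give the first claim.

For the truncated distortion, the choice $Z=0$ shows that $R_\ell\le1$. Its integral is at most $\eps$, which misses the logarithmic factor.

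For the quadratic distortion, note that any point lies at distance less than $1/\sqrt2$ from at most one basis vector. Applying~\eqref{eq:DV} conditionally on $Z$ yields $R_2(\delta)\ge-\log(d^{-1}+e^{-1/(2\delta^2)})$. Thus $\int_0^\eps R_2\to\infty$ as $d\to\infty$ for fixed $\eps$, whereas the gap stays bounded.
\end{proof}

\appendix
\section{Appendix}\label{se:app}

At $\eps=\infty$, Corollary~\ref{co:two} bounds the expected maximum of a process from below, using only the laws of its increments.

\begin{corollary}
Let $(\xi_t)_{t\in\mathcal T}$ be centered, integrable random variables indexed by a finite set. For every probability $\mu$ on $\mathcal T$,
\[
\E\max_{t\in\mathcal T}\xi_t\ge\frac1\pi\int_{\mathcal T}\int_0^\infty-\log\Big(\int_{\mathcal T}\big|\E e^{\ii u(\xi_t-\xi_s)}\big|\,\mu(ds)\Big)\frac{du}{u^2}\,\mu(dt).
\]
\end{corollary}

\begin{proof}
Apply~\eqref{eq:two} with $\mu_1=\mu$, with $\mu_2=\lambda=\Law(\xi)$ on $\R^{\mathcal T}$, and with $c(t,y)=-y_t$. Here $\OT_\infty=0$ and $-\OT\le\E\max_t\xi_t$.
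\end{proof}

\begin{remark}[Majorizing measures]
Suppose that $|\E e^{\ii u(\xi_t-\xi_s)}|\le e^{-u^2\mathsf d(s,t)^2/2}$ for a metric $\mathsf d$ with open balls $B(t,r)$. Fix $t\in\operatorname{spt}\mu$, and for $L>0$ let $r(L)$ be the largest $r\ge0$ with $\mu(B(t,r))\le e^{-L}$. The innermost integral above is at most $2e^{-L}$ whenever $1/u\le r(L)/\sqrt{2L}$. By the layer-cake formula, the integral over $u$ is therefore at least
\[
\int_{\log2}^\infty\frac{r(L)}{\sqrt{2L}}\,dL\ge\sqrt2\int_0^\infty\sqrt{\log\frac1{\mu(B(t,r))}}\,dr-\sqrt{2\log2}\,\operatorname{diam}\mathcal T .
\]
For Gaussian processes, this recovers the $\mu$-averaged form of the lower bound in Talagrand's theorem~\cite{Tal}. The argument does not use joint Gaussianity.
\end{remark}

\end{document}
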